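# Learning rates of unclipped $l^q$ coefficient regularization with Gaussian kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coefficient regularization fits a kernel expansion to data under an $l^q$ penalty. For the Gaussian kernel, Lin, Zeng, Fang and Xu showed that every $0<q<\infty$ almost attains the optimal rate $m^{-2r/(2r+d)}$ for $r$-smooth regression functions of $d$ variables, whatever the marginal distribution. Their bound concerns the estimator after it is clipped to the range of the outputs. Is the independence of $q$ a property of the regularization, or of the clipping? We show that it comes from the clipping: the estimator itself attains the optimal exponent if and only if $q=2$. We find its exact worst-case exponent for all $q\ge2$, and for all $0<q<\infty$ when $d\ge3r$. In the latter case the $l^1$ estimator converges at the square root of the minimax rate. For no $r$ and $d$ is its worst-case rate faster than $m^{-1/2}$. The lower bounds for $q\neq2$ hold even if an oracle chooses the width and the regularization parameter after seeing the sample.

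## I. Introduction

Kernel methods estimate an unknown function from a sample $\mathbf z=(x_i,y_i)_{i=1}^m$ by a combination of kernel translates centered at the inputs. Wu and Zhou [2] proposed to work directly in this sample dependent hypothesis space and to penalize the coefficients. For the Gaussian kernel $G_\sigma(x)=\exp(-|x|^2/\sigma^2)$, write $f_a=\sum_i a_iG_\sigma(\cdot-x_i)$. The $l^q$ coefficient regularization estimator is $\hat f=f_{\hat a}$, where

$$
\hat a\in\arg\min_{a\in\mathbf R^m}\Big\{\frac1m\sum_{i=1}^m(f_a(x_i)-y_i)^2+\lambda\sum_{i=1}^m|a_i|^q\Big\}.\tag{1}
$$

The choice $q=2$ leads to a linear system, while $q\le1$ promotes sparse expansions.

### A. Problem setting

Lin, Zeng, Fang and Xu [1] asked how the generalization error of (1) varies with $q$. They proved the same almost optimal rate for every $q$, with no condition on the marginal distribution, and suggested choosing $q$ on other grounds.

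Their stated target is the error of $\hat f$, but their theorem bounds the error of $\pi_M\hat f$, the function $\hat f$ clipped to the output range $[-M,M]$. Clipping is usually treated as a convenience of the proof. It does change the estimator, however. It requires knowledge of $M$, and the clipped function is in general neither smooth nor a kernel expansion. We therefore ask:

*What is the learning rate of the estimator that (1) actually defines, and is it still independent of $q$?*

### B. Related work and our contribution

Rates independent of the penalty exponent were proved by Steinwart, Hush and Scovel [3] for powers of a Hilbert space norm. For coefficient penalties they were proved in [4], [1] and [5], with a specially constructed kernel, the Gaussian kernel and needlet kernels respectively. Shi, Huang, Feng and Suykens [6] obtained rates and sparsity bounds for $q\le1$. Clipping is standard throughout this literature. We know of no earlier lower bound for (1) on smoothness classes that is polynomially larger than the minimax bound.

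We show that without clipping every $q\ne2$ loses a power of $m$, however $\sigma$ and $\lambda$ are chosen. We identify that power exactly unless $q<2$ and $r>\max\{q,1\}d/(q+2)$. In that range we give upper and lower exponents which have the same limit as $r\to\infty$.

### C. Organization

Section II states and discusses the results. Section III proves the upper bound and Section IV the lower bound.

## II. Generalization capabilities of unclipped $l^q$ coefficient regularization

### A. A brief review of the framework

The sample is drawn independently from a distribution $\rho$ on $[0,1]^d\times[-M,M]$. By rescaling we take $M=1$. Let $f_\rho(x)=\mathbf E[y\mid x]$, and let $\|\cdot\|_\rho$ be the $L^2$ norm of the marginal distribution. The excess generalization error of $f$ is $\|f-f_\rho\|_\rho^2$.

Fix $r,c_0>0$. A function is $(r,c_0)$-smooth if its partial derivatives of order $\lceil r\rceil-1$ are Hölder continuous with exponent $r+1-\lceil r\rceil$ and constant $c_0$. Let $\mathcal M$ be the set of $\rho$ for which $f_\rho$ is $(r,c_0)$-smooth and bounded by $1$ on $[0,1]^d$.

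Every estimator has worst-case expected error at least $cm^{-2r/(2r+d)}$ on $\mathcal M$ [7], [8]. By [1, Theorem 1], the clipped version of (1) attains this rate up to a factor $m^\varepsilon$ for each $q$.

### B. Learning rate analysis

Put $\bar q=\max\{q,1\}$, $\kappa=\frac32-\frac1{\bar q}$, and

$$
\beta_q=\begin{cases}\dfrac{r}{2r+d/q},&0<q\le1,\\[2mm]\dfrac{(3-2/q)\,r}{2r+d},&1\le q\le2,\\[2mm]\dfrac{2r}{(3-2/q)\,r+d},&q\ge2.\end{cases}
$$

**Theorem 1.** *Let $0<q<\infty$, $\sigma=m^{-\beta_q/(2r)}$ and*

$$
\lambda=\begin{cases}m^{-1+(1-\beta_q)(1-q/2)},&q\le2,\\ m^{-1+\beta_q(q/2-1)},&q\ge2.\end{cases}
$$

*For each $\Gamma>0$ there is $C=C(\Gamma,q,r,d,c_0)$ such that the following holds for all $m\ge C$ and $\rho\in\mathcal M$. With probability at least $1-m^{-\Gamma}$, every solution of (1) satisfies*

$$
\|\hat f-f_\rho\|_\rho^2\le(\log m)^C\,m^{-\beta_q}.
$$

*A bound of the same form holds in expectation.*

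For the lower bound, put $\beta_q^*=\beta_q$ if $q\ge2$ or $(q+2)r\le\bar qd$. Otherwise put

$$
\beta_q^*=\frac{2r'}{2r'/\kappa+d},\qquad r'=r-\frac{(\bar q-q\kappa)d}{q+2}\in(0,r).
$$

In both cases $\beta_q^*<2r/(2r+d)$ whenever $q\ne2$.

**Theorem 2.** *Let $q\ne2$ and $\varepsilon>0$. There are distributions $\rho=\rho_m\in\mathcal M$ such that, with probability tending to one as $m\to\infty$,*

$$
\|\hat f-f_\rho\|_\rho^2\ge m^{-\beta_q^*-\varepsilon}
$$

*simultaneously for all $\sigma>0$, all $\lambda>0$ and all solutions of (1).*

Let $e_m(q)$ be the infimum of $\sup_{\rho\in\mathcal M}\mathbf E\|\hat f-f_\rho\|_\rho^2$ over all rules that select $\sigma$, $\lambda$ and a solution of (1) from the data. The two theorems, with the minimax bound for $q=2$, give the following.

**Corollary 1.** *We have $e_m(q)=m^{-2r/(2r+d)+o(1)}$ if and only if $q=2$. Moreover,*

$$
e_m(q)=m^{-\beta_q+o(1)}
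$$

*whenever $q\ge2$ or $(q+2)r\le\bar qd$. If $d\ge3r$, this covers every $0<q<\infty$.*

### C. Remarks

*1) $q$ and the learning rate.* For Lipschitz functions of three variables, the exact exponents are as follows.

| $q$ | $1/2$ | $1$ | $3/2$ | $2$ | $4$ |
|---|---|---|---|---|---|
| clipped | $2/5$ | $2/5$ | $2/5$ | $2/5$ | $2/5$ |
| unclipped | $1/8$ | $1/5$ | $1/3$ | $2/5$ | $4/11$ |

The unclipped exponent tends to zero as $q\to0$.

*2) Saturation.* Let $\nu=\min\{\kappa,1/\kappa\}$. Both $\beta_q$ and $\beta_q^*$ are smaller than $\nu$ and tend to $\nu$ as $r\to\infty$. Thus, in every dimension, the supremum of the exponents that smoothness can provide is

$$
\tfrac12\quad(q\le1),\qquad\tfrac32-\tfrac1q\quad(1\le q\le2),\qquad\tfrac{2q}{3q-2}\quad(q\ge2).
$$

It equals $1$ only at $q=2$.

*3) The role of the regularization term.* A group of sample points may be fitted more cheaply by large coefficients on a neighboring group than by its own coefficients. If the groups have sizes $k$ and $w$, Lemma 6 shows that this can create an oscillation of squared amplitude about $(k/w)^{1/\bar q-1/2}$ away from the data. For $q<2$ a small group is used to fit a large one, and for $q>2$ the roles are reversed. Clipping removes the large oscillation, and at $q=2$ the exponent vanishes.

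*4) What is not proved.* For $q<2$ and $(q+2)r>\bar qd$ we do not determine the exact exponent. For example, if $q=1$ and $r>d/3$, our bounds place it between $r/(2r+d)$ and $(6r-d)/(12r+d)$. Also, Theorem 2 is a worst-case statement. Its distributions depend on $m$ and are far from uniform, and it makes no claim about marginals with densities bounded above and below.

### D. Comparisons

*1) Upper bounds.* The Gaussian kernel rates in [1] and [9] concern clipped estimators. For $q=2$ and a fixed kernel, integral operator methods give rates under source conditions [10], so optimality at $q=2$ is the expected part of our result. We take the approximation scheme from [9] in modified form, and the use of ridge coefficients as a comparison vector from [1]. For $q>2$ we also need a bound on each ridge coefficient for arbitrary designs. We obtain it by the exponential weighting method of Combes and Thomas [11].

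*2) Lower bounds.* Shamir [12] and Vaškevičius and Zhivotovskiy [13] showed that unfavorable marginals, with rarely observed inputs, limit linear predictors in ways that nonlinear predictors avoid. Zhang, Wainwright and Jordan [14] proved slow rates for coordinate-separable penalties. Pathak and Ma [15] used a design with two scales to defeat the Lasso for every $\lambda$. We borrow the ideas of rare inputs and incompatible scales. In those papers the features can be designed freely. Here they are Gaussians centered at the random inputs, and one distribution must defeat every width.

## III. Proof of Theorem 1

Throughout the proofs $m$ is large, $\ell=\log m$ and $\Lambda=m\lambda$. Constants $C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $m$, $\rho$, $\sigma$ or $\lambda$. We write $X\lessapprox Y$ for $X\le\ell^CY$.

Let $H_\sigma$ be the reproducing kernel Hilbert space of $G_\sigma$ on $\mathbf R^d$, with norm $\|\cdot\|_\sigma$. Then $|f(x)|\le\|f\|_\sigma$ and $\|f_a\|_\sigma\le\|a\|_1$. Write $\|f\|_\infty$ for the supremum on the cube and $\|f\|_{\mathbf x}^2=\sum_if(x_i)^2$. The vector $\hat a$ minimizes

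$$
\Phi(a)=\sum_i(f_a(x_i)-y_i)^2+\Lambda\|a\|_q^q,\qquad\text{so}\qquad\Phi(\hat a)\le\Phi(0)\le m.\tag{2}
$$

In this section put $N=\sigma^{-d}$, $E=m\sigma^{2r}=m^{1-\beta_q}$ and $\tau=E/N\ge1$. The parameters of Theorem 1 satisfy $\Lambda\geq1$ and

$$
\begin{aligned}
&\Lambda=E^{1-q/2},\quad E=N^{\bar q/q}m^{1/\bar q-1/2}&&(q\le2),\\
&\Lambda=(m/E)^{q/2-1}=\tau^q&&(q\ge2).
\end{aligned}\tag{3}
$$

### A. Error decomposition

For $f_0\in H_\sigma$ and $b\in\mathbf R^m$, define the approximation, hypothesis and sample errors

$$
\mathcal D=m\|f_0-f_\rho\|_\infty^2,\qquad\mathcal P=\|f_b-f_0\|_{\mathbf x}^2+\Lambda\|b\|_q^q,\qquad\mathcal S=\sum_i\xi_i(\hat f-f_b)(x_i),
$$

where $\xi_i=y_i-f_\rho(x_i)$.

**Proposition 1.** *We have*

$$
\|\hat f-f_\rho\|_{\mathbf x}^2+\Lambda\|\hat a\|_q^q\le2(\mathcal D+\mathcal P+\mathcal S),\tag{4}
$$

$$
\|\hat f-f_0\|_\sigma^2\le\|f_0\|_\sigma^2+2\|\hat a\|_2\,\|\hat f-f_0\|_{\mathbf x}.\tag{5}
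$$

*Proof.* Expanding $\Phi(\hat a)\le\Phi(b)$ gives (4). For $g=\hat f-f_0$, the reproducing property gives

$$
\|g\|_\sigma^2=\sum_i\hat a_ig(x_i)-\langle f_0,g\rangle_\sigma\le\|\hat a\|_2\|g\|_{\mathbf x}+\tfrac12\|f_0\|_\sigma^2+\tfrac12\|g\|_\sigma^2,
$$

which is (5). ∎

### B. Approximation error estimation

Let $W$ denote convolution with $(\pi\sigma^2)^{-d/2}G_\sigma$.

**Proposition 2.** *There is $f_0=W\phi\in H_\sigma$ with $\sup_{\mathbf R^d}|\phi|\lesssim1$, $\|f_0\|_\sigma^2\lesssim N$ and $\mathcal D\lesssim E$.*

*Proof.* By the Whitney extension theorem [16, Chapter VI], $f_\rho$ extends to an $(r,C)$-smooth function $F$ on $\mathbf R^d$, bounded by $C$ and supported in a fixed ball. Put $\phi=\sum_{j=0}^{\lceil r\rceil-1}(I-W)^jF$. Its $L^1$, $L^2$ and $L^\infty$ norms are bounded. Hence

$$
\|f_0\|_\sigma^2=(\pi\sigma^2)^{-d/2}\langle\phi,W\phi\rangle_{L^2}\lesssim N.
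$$

Moreover $F-f_0=(I-W)^{\lceil r\rceil}F$. This operator is convolution with the $\sigma$-dilate of a fixed signed measure with finite moments, and it annihilates polynomials of degree less than $\lceil r\rceil$. Taylor's formula gives $|F-f_0|\lesssim\sigma^r$. ∎

### C. Sample error estimation

For any $\sigma>0$, $f\in H_\sigma$ and unit vector $e$, differentiating the reproducing formula gives

$$
|\partial_e^kf|\le\sigma^{-k}\sqrt{(2k)!/k!}\,\|f\|_\sigma\le(2/\sigma)^k\sqrt{k!}\,\|f\|_\sigma.\tag{6}
$$

**Lemma 1.** *There are a function space $V$ with $\dim V\lessapprox N$ and a linear map $P:H_\sigma\to V$ such that $\|f-Pf\|_\infty\le m^{-A}\|f\|_\sigma$ for each fixed $A$ and large $m$.*

*Proof.* Divide the cube into $\lceil1/\sigma\rceil^d$ equal cubes. On each, let $Pf$ be the Taylor polynomial at the center of degree less than $k=\lceil\ell\rceil$. By (6), the remainder is at most $d^{k/2}\|f\|_\sigma/\sqrt{k!}$. ∎

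We also use the matrix Chernoff inequality.

**Lemma 2** ([17]). *Suppose independent positive semidefinite $n\times n$ matrices have norms at most $R$ and their sum has mean $I$. Then the smallest eigenvalue of the sum exceeds $1/2$ with probability at least $1-ne^{-1/(8R)}$.*

**Proposition 3.** *Fix $A$. With probability at least $1-m^{-\Gamma}$, all $g\in H_\sigma$ satisfy*

$$
m\|g\|_\rho^2\lesssim\|g\|_{\mathbf x}^2+\ell\|g\|_\sigma^2,\tag{7}
$$

*and those with $\|g\|_\sigma\le m^A$ also satisfy*

$$
\Big|\sum_i\xi_ig(x_i)\Big|\lessapprox\sqrt N\,(\|g\|_{\mathbf x}+1).\tag{8}
$$

*Proof.* The space $H^0=(\ker P)^\perp$ has dimension at most $\dim V$. Equip it with the squared norm $m\|g\|_\rho^2+t\|g\|_\sigma^2$, where $t=C\ell$. The quadratic forms $g(x_i)^2+(t/m)\|g\|_\sigma^2$ have norm at most $2/t$, and their sum has mean $I$. For large $C$, Lemma 2 gives (7) on $H^0$. The component of a general $g$ in $\ker P$ is bounded on the cube by $\|g\|_\sigma/m$, so (7) holds on $H_\sigma$.

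Given the inputs, the $\xi_i$ are independent, centered and bounded by $2$. Apply Hoeffding's inequality along each vector of an orthonormal basis of $\{(v(x_i))_i:v\in V\}$. With the required probability, the projection of $\xi$ on this space has squared length $\lesssim\ell\dim V$. Since $\|g-Pg\|_\infty\le1/m$, this gives (8). ∎

### D. Hypothesis error estimation

Let $\mathbf G=(G_\sigma(x_i-x_j))_{i,j}$ and $b^0=(\mathbf G+\tau I)^{-1}(f_0(x_i))_i$. The function $f_{b^0}$ minimizes $\|f-f_0\|_{\mathbf x}^2+\tau\|f\|_\sigma^2$ over $H_\sigma$. Comparison with $f=f_0$ gives

$$
\tau^2\|b^0\|_2^2=\|f_{b^0}-f_0\|_{\mathbf x}^2\lesssim\tau N=E.\tag{9}
$$

**Lemma 3.** *For arbitrary inputs, $\tau\max_i|b_i^0|\lesssim\ell^{d/2}$.*

*Proof.* Rescale space so that $\sigma=1$, and write $G=G_1$. For $t\in\mathbf R^d$ let $b(t)=(\mathbf G+\tau I)^{-1}(G(x_i-t))_i$. Take $\zeta\in\mathbf R^d$ with $|\zeta|^2=1/(2\ell)$, and put $v_i=e^{\zeta\cdot(x_i-t)}b_i(t)$.

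We have $e^{\zeta\cdot x}G(x)=c\,G(x-\zeta/2)$ with $c=e^{|\zeta|^2/4}\in[1,2]$. The equations for $b(t)$ therefore become

$$
f_v(x_i-\zeta/2)+(\tau/c)v_i=G(x_i-t-\zeta/2).\tag{10}
$$

Let $Z\sim\mathcal N(0,2I)$ and $S=|\sum_jv_je^{\mathrm iZ\cdot x_j}|^2\le m\|v\|_2^2$. Then $\mathbf ES=\|f_v\|_\sigma^2$. We have $\cos(Z\cdot\zeta/2)\ge1/2$ unless $|Z\cdot\zeta|>2$, an event of probability at most $2m^{-2}$. Hence

$$
\sum_iv_if_v(x_i-\zeta/2)=\mathbf E[S\cos(Z\cdot\zeta/2)]\ge\tfrac12\|f_v\|_\sigma^2-\tfrac3m\|v\|_2^2.
$$

Multiply (10) by $v_i$ and sum. Since $\tau/c\ge3/m$, we get

$$
\tfrac12\|f_v\|_\sigma^2\le f_v(t+\zeta/2)\le\|f_v\|_\sigma.
$$

Thus $\|f_v\|_\sigma\le2$, and (10) yields $\tau|v_i|\le6$. Choosing $\zeta$ in the direction of $x_i-t$ gives

$$
\tau|b_i(t)|\le6\exp\big(-|x_i-t|/\sqrt{2\ell}\big).
$$

The lemma follows from $b^0=\pi^{-d/2}\int b(t)\phi(t)\,dt$. ∎

**Proposition 4.** *There is $b$ with $\mathcal P\lessapprox E$ and $\|b\|_1\le m^2$.*

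*Proof.* By (9), $\|b^0\|_2\lesssim N/\sqrt E$, so $\|b^0\|_1\le m^2$.

For $q\ge2$ take $b=b^0$. By (3), (9) and Lemma 3,

$$
\Lambda\|b\|_q^q\le(\tau\max_i|b_i|)^{q-2}\,\tau^2\|b\|_2^2\lessapprox E.
$$

For $q\le2$, the penalty is $\lessapprox E$ as soon as $\|b\|_q\lessapprox\sqrt E$. If $1\le q\le2$, take $b=b^0$ again. Then $\|b\|_q\lesssim m^{1/q-1/2}N/\sqrt E=\sqrt E$ by (3).

If $q<1$, minimize $\|b\|_1$ subject to $Pf_b=Pf_{b^0}$. This linear program has a solution with at most $\dim V$ nonzero entries. For that solution,

$$
\|b\|_q\le(\dim V)^{1/q-1}\|b^0\|_1\lessapprox N^{1/q}\sqrt{m/E}=\sqrt E.
$$

Lemma 1 gives $\|f_b-f_{b^0}\|_\infty\le1/m$, so (9) also controls $\|f_b-f_0\|_{\mathbf x}$. ∎

### E. Learning rate analysis

*Proof of Theorem 1.* By (2), $\|\hat f\|_\sigma\le\|\hat a\|_1\le m^{1+1/q}$. So (8) applies to $\hat f-f_b$ and gives

$$
|\mathcal S|\lessapprox\sqrt E\,\big(\|\hat f-f_\rho\|_{\mathbf x}+\sqrt E\big).
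$$

Inequality (4), with Propositions 2 and 4, now yields

$$
\|\hat f-f_0\|_{\mathbf x}^2+\Lambda\|\hat a\|_q^q\lessapprox E.
$$

By (3),

$$
\|\hat a\|_2\le m^{\max\{1/2-1/q,\,0\}}\|\hat a\|_q\lessapprox\sqrt E.
$$

Then (5) gives $\|\hat f-f_0\|_\sigma^2\lessapprox E$, and (7) gives $m\|\hat f-f_0\|_\rho^2\lessapprox E$. Adding the approximation error proves the bound in probability. The bound in expectation follows by taking $\Gamma$ large, since $|\hat f|\le m^{1+1/q}$ always. ∎

## IV. Proof of Theorem 2

Put

$$
\gamma=\frac1{\bar q}-\frac12=1-\kappa,\qquad\theta=\frac1q+\frac12.
$$

We will use the identities $q\gamma=1-\bar q+q/2$ and $\theta-\gamma=\bar q/q$.

We first analyze three small configurations on the line. We then place many copies of them, at many scales, in a single distribution.

### A. Three one-dimensional configurations

Let $g_p(x)=e^{-(x-p)^2}$. A *configuration* is a finite set of atoms $p\in\mathbf R$ with weights $w_p\geq1$ and labels $y_p$. For $f=\sum_pA_pg_p$ put

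$$
\Psi(f)=\sum_p\Big[w_p(f(p)-y_p)^2+\Lambda w_p^{1-\bar q}|A_p|^q\Big].
$$

This models $\Phi$ when $p$ is sampled about $w_p$ times, because the minimum of $\sum_{i\le w}|a_i|^q$ subject to $\sum_{i\le w}a_i=A$ is $w^{1-\bar q}|A|^q$.

Call $f$ a *near-minimizer* if $\Psi(f)\le C\inf\Psi+e^{-\ell^5}$. The quantities $T$ and $U$ below are assumed to be at least $e^{-C\ell^4}$, so the additive term is negligible.

**Lemma 4.** *Fix $K$ and $R$. Let $f$ be a combination of $g_{p_0},\dots,g_{p_K}$ with distinct $p_j\in[-R,R]$. Let $b_0,\dots,b_K$ be its coordinates in the basis of divided differences of $p\mapsto g_p$ at $p_0,\dots,p_j$. Then $\|f\|_{L^2(\mathbf R)}\asymp\max_j|b_j|$, and $|f^{(i)}(x)|\lesssim\|f\|_{L^2}\,e^{-x^2/2}$ for each fixed $i$.*

*Proof.* The divided differences are averages of $\partial_p^jg_p/j!$ over $|p|\le R$. They and their derivatives are therefore $O(e^{-x^2/2})$, and they extend continuously in $L^2$ to coinciding nodes. They remain linearly independent, since they span $K+1$ distinct functions $x^ie^{2px}e^{-x^2}$. By compactness, their Gram matrix and its inverse are uniformly bounded. ∎

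A *sensor* consists of the atoms $0,\pm h$, where $h=o(1)$. Each has weight $k$ and label $c_1$, a fixed positive constant. Define

$$
T=kh^4,\qquad T_k=(\Lambda^{1/q}k^\gamma)^{1/\theta},\qquad\text{so that}\qquad\Lambda k^{1-\bar q}h^{-2q}=T\,(T_k/T)^{q\theta}.\tag{11}
$$

We test the fit with the functional

$$
Lf=h^{-2}\big[e^{h^2}(f(h)+f(-h))-2f(0)\big].
$$

Direct computation gives $2\le L1\le3$ and

$$
\psi(p):=Lg_p=4h^{-2}e^{-p^2}\sinh^2(ph).
$$

In particular, $\psi(0)=0$ and $\psi(\pm h)\lesssim h^2$.

**Lemma 5.** *If the configuration is a sensor and $T=o(T_k)$, then every near-minimizer satisfies $\sum_pk(f(p)-c_1)^2\gtrsim T$.*

*Proof.* We have $\Psi(c_1g_0)\lesssim T+\Lambda k^{1-\bar q}$. By (11),

$$
|A_{\pm h}|^q\lesssim h^{-2q}(T/T_k)^{q\theta}+1=o(h^{-2q}).
$$

Thus $Lf=o(1)$ and $|L(f-c_1)|\ge c_1$. It follows that $|f-c_1|\gtrsim h^2$ at one of the atoms. ∎

A *lever* is a sensor together with two atoms $t,t+\delta$ of weight $w$ and label $c_1$.

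**Lemma 6.** *Consider a lever with $B:=(k/w)^{\gamma/2}/\ell\in[\ell^2,m]$. Suppose that*

$$
T\asymp T_k,\qquad\delta\asymp\frac{\sqrt{T/w}}{\ell B},\qquad h,\delta\lesssim\frac1\ell,\qquad t\ge2,\qquad t^{-3}e^{t^2}\asymp B.
$$

*Then every near-minimizer satisfies $\|f\|_{L^2}\gtrsim B$.*

*Proof.* Here $t\to\infty$ and $t^2=O(\ell)$. Since $\psi'(p)/\psi(p)=-2p+2h\coth(ph)$, we have

$$
-\psi'(p)\asymp1/B,\qquad\psi(p)=o(1/B)\qquad(t\le p\le t+\delta).\tag{12}
$$

We first show that $\inf\Psi=o(T)$. Put $D=(e^{-\delta^2}g_t-g_{t+\delta})/\delta$. Then $D(t)=0$, and $LD\asymp1/B$ by (12). On $[-h,h]$ we have $|D|+|D'|\lesssim t^2e^{-t^2}=o(1/B)$. Apply the four functionals

$$
Lf,\qquad f(0),\qquad\frac{f(h)-f(-h)}h,\qquad f(t)
$$

to the four functions

$$
BD,\qquad g_0,\qquad\frac{g_h-g_{-h}}h,\qquad g_t.
$$

The resulting matrix has diagonal entries $\asymp1$ and off-diagonal entries $o(1)$. Hence a combination $f^*$ of these functions, with bounded coefficients, equals $c_1$ at $0$, $\pm h$ and $t$.

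Since $|f^{*\prime}|\lesssim B$, its loss at $t+\delta$ is $\lesssim wB^2\delta^2\asymp T/\ell^2$. By (11), its penalty on the sensor is $\lesssim\Lambda k^{1-\bar q}h^{-q}\asymp Th^q$. Its penalty on the other two atoms is at most a constant times

$$
\Lambda w^{1-\bar q}(B/\delta)^q\asymp\Lambda w^{q\gamma}(\ell B^2)^qT^{-q/2}=\ell^{-q}\Lambda k^{q\gamma}T^{-q/2}\asymp\ell^{-q}T.
$$

So $\Psi(f^*)=o(T)$.

Now let $f$ be a near-minimizer. Write $f=f_1+f_2$, where $f_1$ uses the sensor atoms and $f_2$ uses the other two. Since $\Psi(f)=o(T)$, we have $|f-c_1|=o(h^2)$ on the sensor, and hence $Lf\ge2c_1-o(1)$. By (11) we also have $A_{\pm h}=o(h^{-2})$, and hence $Lf_1=o(1)$. Therefore $Lf_2\ge c_1$.

By (12), one of the coordinates of $f_2$ in the basis $g_t,(g_{t+\delta}-g_t)/\delta$ has modulus $\gtrsim B$. Lemma 4, translated to $t$, gives $\|f_2\|_{L^2}\gtrsim B$. The pointwise bound in that lemma gives

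$$
|\langle f_1,f_2\rangle_{L^2}|\lesssim e^{-t^2/4}\|f_1\|_{L^2}\|f_2\|_{L^2}.
$$

Hence $\|f\|_{L^2}\gtrsim\|f_2\|_{L^2}\gtrsim B$. ∎

Fix an integer $K\ge1$. A *spike* has atoms $0,h,\dots,Kh$ of weight $w$, and atoms $t_j,t_j+\delta$ of weight $\ell^2$ for $1\le j\le K+1$. Here $h,\delta=o(1)$ and $t_j=j+o(1)$. The label is $y_0>0$ at the origin and zero at all other atoms.

**Lemma 7.** *Consider a spike, and put $U=wy_0^2$. Suppose that*

$$
B\asymp y_0h^{-K},\qquad\delta\asymp\frac{\sqrt U}{\ell^2B},\qquad\Lambda^{1/q}\le\frac{U^\theta}{\ell^3B^2}.
$$

*Then every near-minimizer satisfies $\|f\|_{L^2}\gtrsim B$.*

*Proof.* Seek $f^*$ in the span of the $2K+2$ functions $g_{t_j}$ and $(g_{t_j+\delta}-g_{t_j})/\delta$. Require $f^*(t_j)=0$ for all $j$. For $0\le i\le K$, require its divided difference at $0,\dots,ih$ to equal that of the labels. These data are $O(B)$.

As $m\to\infty$, the matrix of this system tends to that of a Hermite interpolation problem for the functions

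$$
e^{-x^2}\sum_{j=1}^{K+1}(a_j+b_jx)e^{2jx}.
$$

By Rolle's theorem, a nonzero function of this form has at most $2K+1$ real zeros, counted with multiplicity. The limit matrix is thus invertible. So $f^*$ exists and has coordinates $O(B)$.

It fits every label exactly, except for errors $O(B\delta)$ at the points $t_j+\delta$. Therefore

$$
\Psi(f^*)\lesssim\ell^2B^2\delta^2+\Lambda(B/\delta)^q\lesssim U(\ell^{-2}+\ell^{-q})=o(U).
$$

A near-minimizer $f$ is consequently within $o(y_0)$ of the labels at $0,\dots,Kh$. Its $K$th difference there has modulus at least $y_0/2$, so $\sup|f^{(K)}|\gtrsim B$. Lemma 4 completes the proof. ∎

### B. Construction of the distribution

*Scales.* Fix a small $\eta>0$, and recall that $\nu=\min\{\kappa,1/\kappa\}$. Put $E=m^{1-\beta_q^*}$, and define $s_0=m^{-\alpha_0}$ and $s_1=m^{-\alpha_1}$ by

$$
2r\alpha_0=\beta_q^*=\nu(1-d\alpha_1).
$$

Then $\alpha_0>0$ and $0<\alpha_1<1/d$. If $q>2$, then $s_1=s_0$.

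Consider the $O(\ell^2)$ scales $s=s_0(1+1/\ell)^{-j}$, $j\ge0$, down to the first one below $m^{-3}$. For each scale put

$$
N=\max\{s,s_1\}^{-d},\qquad n=m/N,\qquad\tau=E/N,\qquad J=\lceil Nm^{-\eta}\rceil.
$$

For small $\eta$, both $J$ and $n$ exceed a fixed positive power of $m$. To each scale we assign several *families*, each consisting of copies of one configuration.

*Case 1: $s\le s_1$.* Here $\tau=n^{1-\nu}$. Take $(k,w)=(n,\ell^2)$ if $q<2$, and $(k,w)=(\tau,n)$ if $q>2$. In both cases

$$
k\ge\tau,\qquad\tau\ell^{-3}\le B^2:=(k/w)^\gamma\ell^{-2}\le\tau.
$$

We use the following families.

- One family consists of $J$ sensors with $T=\tau\ell^{-5}$.
- For each integer $0\le i\le C\ell^4$, one family consists of $J$ levers with $T=2^{-i}\tau\ell^{-4}$. Their parameters are $\delta=\sqrt{T/w}/(\ell B)$ and the solution $t\ge2$ of $t^{-3}e^{t^2}=B$.

The value of $T$ determines $h$, and in every family $h,\delta\le1/\ell$.

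*Case 2: $s_1<s\le s_0$.* This occurs only for $q<2$. We claim that

$$
(ms^{2r})^\theta n^\gamma\ge E\tau^\theta.\tag{13}
$$

For $s=m^{-\alpha}$, comparison of exponents shows that (13) is equivalent to $\varphi(\alpha)\le\beta_q^*$, where

$$
\varphi(\alpha)=\frac{\kappa+(2r\theta-d\bar q/q)\alpha}{1+\theta}.
$$

If $(q+2)r\le\bar qd$, then $\varphi$ is nonincreasing and $\varphi(\alpha_0)=\beta_q^*$. Otherwise $\varphi$ is increasing, $\alpha_1=\kappa/(2r'+\kappa d)$, and $\varphi(\alpha_1)=\beta_q^*$. This proves (13).

We use two families.

- One consists of $J$ sensors with $k=n$ and $T=m^{-5\eta}\tau$. Here $h^4=m^{-5\eta}E/m=o(1)$.
- One consists of $\lceil\ell^2\rceil$ spikes with $w=m^{1-\eta}$, $B=\sqrt E$, $y_0=c_1(hs)^r$ and $\delta=\sqrt U/(\ell^2B)$. The spacing $h$ is determined by $y_0h^{-K}=B$.

For the spikes, $h^{K-r}=c_1s^r/B$ tends to zero and is at least $m^{-r-1}$. Choose $K>r$ so large that $h^{2r}\ge m^{-\eta}$. Then

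$$
m^{1-3\eta}s^{2r}\le U\le ms^{2r}\le E,\qquad\delta\le\ell^{-2}.\tag{14}
$$

*The marginal.* Write $x^{(1)}$ for the first coordinate and $e_1$ for the corresponding unit vector. There are $O(\ell^6)$ families. Give each its own slab of thickness $\asymp\ell^{-6}$. The slabs lie in $0.3\le x^{(1)}\le0.4$ for sensors and levers, and in $0.5\le x^{(1)}\le0.6$ for spikes.

Give each copy at scale $s$ its own cube of side $4\ell^3s$ in its slab. There is room because $J\le2s^{-d}m^{-\eta}$. If the cube has center $z$, place mass $w_p/m$ at $z+spe_1$ for each atom $p$. Also spread mass $1/(4m)$ uniformly over the segment $z+[-\ell^3s,\ell^3s]e_1$, which we call the *probe* of this copy.

To deal with extremely small $\lambda$, add a *noisy cluster* at $z_0=(0.8,\frac12,\dots,\frac12)$. With $h_0=m^{-20}$ and $K_0=\lceil\ell^2\rceil$, its atoms are $z_0+jh_0e_1$ for $0\le j\le2K_0+1$. Each has mass $\ell^2/m$. Its probe is $z_0+[-m^{-3},m^{-3}]e_1$, with mass $m^{-2}$ spread uniformly.

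The mass used so far is $o(1)$. Spread the rest uniformly over $Q=[0.1,0.2]\times[0,1]^{d-1}$.

*The outputs.* Put $\omega=m^\eta/s_0$. Let $f_\rho=c_1\omega^{-r}\cos(\pi\omega x^{(1)})$ on $Q$, and let $f_\rho=c_1$ for $0.3\le x^{(1)}\le0.4$. Extend these two pieces using fixed smooth cutoffs with disjoint supports in $x^{(1)}<0.45$.

At the center $z$ of each spike add $c_1(hs)^r\chi((x-z)/(hs))$, where $\chi$ is a fixed smooth function supported in $|x|\le1/2$ with $\chi(0)=1$. All these pieces have disjoint supports and Hölder norms $O(c_1)$. So $f_\rho$ is $(r,c_0)$-smooth and bounded by $1$ for a small constant $c_1$.

At the atoms of the noisy cluster let $y$ be a fair random sign. Elsewhere let $y=f_\rho(x)$. This defines $\rho\in\mathcal M$.

For sample points in the noisy cluster write $x_i=z_0+j_ih_0e_1$, and let $\bar j$ be the mean of the $j_i$.

**Lemma 8.** *The following statements hold together with probability tending to one.*

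1. *Each atom is sampled between half and twice its expected number of times.*
2. *In each family, at least half of the probes produce no sample point. The probe of the noisy cluster produces none.*
3. *Distinct sample points are at distance at least $e^{-C\ell^4}$.*
4. *We have $|\sum_iy_i(j_i-\bar j)|\ge1$, where the sum is over the noisy cluster.*

*Proof.* There are at most $m$ atoms, each with expected count at least $\ell^2$. A family of $J'\ge\ell^2$ copies has on average $J'/4$ probe samples. Chernoff's inequality and a union bound give statement 1 and the first part of statement 2. The last probe is sampled with probability at most $1/m$.

The atoms have the separation in statement 3 by construction. A draw from a continuous component lies within $m^{-6}$ of a given point with probability $O(m^{-3})$. A union bound over pairs proves statement 3.

Given inputs satisfying statement 1, the sum in statement 4 has independent centered terms of size $O(K_0)$ and variance $\gtrsim\ell^2K_0^3$. The central limit theorem proves statement 4. ∎

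We work on this event from now on. All remaining arguments are deterministic.

### C. Error estimation in the main range

Put $\sigma_+=\max\{\sigma,1\}$, and call $(\sigma,\Lambda)$ *moderate* if $\Lambda\ge(m\sigma_+)^{-\ell^3}$. For such a pair, (2) gives

$$
\|\hat f\|_\sigma\le\|\hat a\|_1\le(m\sigma_+)^{C\ell^3}.\tag{15}
$$

**Proposition 5.** *If $(\sigma,\Lambda)$ is moderate and $m^{-3}\le\sigma\le s_0$, then $m\|\hat f-f_\rho\|_\rho^2\gtrsim m^{-6\eta}E$.*

*Proof.* Choose a scale with $s\le\sigma\le(1+1/\ell)s$. Take a copy at this scale whose probe produced no sample point. Let $I$ index its sample points, and put $f=\sum_{i\in I}\hat a_iG_\sigma(\cdot-x_i)$. Let $\Phi_I$ be the objective (2) for this subsample alone.

The kernel between its probe and any sample point outside $I$ is at most $e^{-\ell^6/4}$. Consequently,

$$
\Phi(a)=\Phi_I(a_I)+\Phi_{I^c}(a_{I^c})+o(e^{-\ell^5})\qquad\text{whenever }\|a\|_1\le e^{C\ell^4}.
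$$

Compare $\hat a$ with the vector obtained by replacing $\hat a_I$ with a minimizer of $\Phi_I$. Both obey (15). Together with statement 1 of Lemma 8, the comparison shows that $f$, restricted to the line of the probe and written in units of $\sigma$, is a near-minimizer for this copy. Also $|\hat f-f|\le e^{-\ell^5}$ on the probe.

Passing from units of $s$ to units of $\sigma$ multiplies all positions by $1+O(1/\ell)$. This preserves the hypotheses of Lemmas 5–7. In particular, $t^{-3}e^{t^2}$ changes by a bounded factor because $t^2=O(\ell)$.

If Lemma 5 applies, the atoms of the copy contribute $\gtrsim T$ to $m\|\hat f-f_\rho\|_\rho^2$. If Lemma 6 or 7 applies, its probe contributes $\gtrsim B^2\ell^{-3}$. Indeed, the probe has length $\asymp\ell^3$, the $L^2$ norm of $f$ outside it is negligible by (15), $|f_\rho|\le1$, and $B^2\ge\ell^4$.

It remains to find a family to which one of the lemmas applies.

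In Case 1, if $T_k\ge\tau\ell^{-4}$, then Lemma 5 applies to the sensors. Otherwise $e^{-C\ell^4}\le T_k<\tau\ell^{-4}$, so one lever family has $T/2\le T_k\le T$ and Lemma 6 applies. Either way, the total contribution is

$$
\gtrsim J\tau\ell^{-6}\ge m^{-\eta}\ell^{-6}E.
$$

In Case 2, if $\Lambda^{1/q}\le U^\theta/(\ell^3E)$, then Lemma 7 applies and a single spike contributes $\gtrsim E\ell^{-3}$. Otherwise (13) and (14) give

$$
T_n^\theta=\Lambda^{1/q}n^\gamma>\frac{U^\theta n^\gamma}{\ell^3E}\ge\ell^{-3}(m^{-3\eta}\tau)^\theta.
$$

Lemma 5 then applies to the sensors, which contribute $\gtrsim Jm^{-5\eta}\tau\ge m^{-6\eta}E$. ∎

### D. Error estimation for extreme parameters

**Proposition 6.** *We have $\|\hat f-f_\rho\|_\rho^2\gtrsim\omega^{-2r}$ in each of the following cases:*

*(a) $\sigma\ge s_0$ and $(\sigma,\Lambda)$ is moderate;*

*(b) $\sigma<m^{-3}$ and $\Lambda>0$ is arbitrary.*

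*Proof.* (a) Let $k=\lceil\ell^4\rceil$, and let $\Delta$ be the forward difference with step $e_1/\omega$. Since $\omega\sigma\ge m^\eta\sigma_+$, (6) and (15) give

$$
2^{-k}|\Delta^k\hat f|\le\Big(\frac{\sqrt k}{\omega\sigma}\Big)^k\|\hat f\|_\sigma=o(\omega^{-r}).
$$

On $Q'=Q\cap\{x^{(1)}\le0.15\}$ we have $2^{-k}|\Delta^kf_\rho|=|f_\rho|$, because $k/\omega=o(1)$. The triangle inequality yields

$$
\|\hat f-f_\rho\|_{L^2(Q)}\ge2^{-k}\|\Delta^k(\hat f-f_\rho)\|_{L^2(Q')}\gtrsim\omega^{-r}.
$$

(b) Write $\hat f=\sum_pA_pG_\sigma(\cdot-p)$, summing over the distinct sample points, and put

$$
v_p(x)=G_\sigma(x-p)\prod_{p'\ne p}\Big(1-\frac{(x-p)\cdot(p'-p)}{|p'-p|^2}\Big).
$$

This function equals $1$ at $p$ and vanishes at the other sample points. For a multi-index $\alpha$ with $|\alpha|\le m$, the standard orthonormal basis of $H_\sigma$ [18] gives

$$
\|(x-p)^\alpha G_\sigma(x-p)\|_\sigma^2=\alpha!\,(\sigma^2/2)^{|\alpha|}\le1.
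$$

Statement 3 of Lemma 8 therefore gives $\|v_p\|_\sigma\le e^{Cm\ell^4}$.

The function $\hat f$ has the smallest norm among interpolants of its own sample values, and these values are $O(\sqrt m)$ by (2). Comparison with $\sum_p\hat f(p)v_p$ gives $\|\hat f\|_\sigma\le e^{Cm\ell^4}$. Hence $|A_p|=|\langle\hat f,v_p\rangle_\sigma|\le e^{Cm\ell^4}$.

At distance more than $m\sigma$ from the sample, it follows that $|\hat f|\le me^{Cm\ell^4-m^2}$. The remaining set has volume $O(1/m)$, while $|f_\rho|\gtrsim\omega^{-r}$ on a fixed fraction of $Q$. ∎

The last case uses an inequality of Borwein and Erdélyi.

**Lemma 9** ([19]). *If $F(t)=a_0+\sum_{j=1}^na_je^{\mu_jt}$ has real coefficients and real exponents, then*

$$
\sup_{[a+\delta,\,b-\delta]}|F'|\le4\sqrt2\,(n+2)^3\delta^{-3/2}\|F\|_{L^2[a,b]}.
$$

**Proposition 7.** *If $\sigma\ge m^{-3}$ and $(\sigma,\Lambda)$ is not moderate, then $\|\hat f-f_\rho\|_\rho^2\ge1$.*

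*Proof.* Move the origin to $z_0$, and put

$$
u(x)=\frac{\sigma^2}{2h_0}\Big(e^{2h_0x^{(1)}/\sigma^2}-1\Big),\qquad g(x)=G_\sigma(x)\Big(\frac{u(x)}{h_0}-\bar j\Big)\big(1-u(x)^2\big)^{K_0}.
$$

We have $G_\sigma(x)e^{2jh_0x^{(1)}/\sigma^2}=e^{j^2h_0^2/\sigma^2}G_\sigma(x-jh_0e_1)$. Expanding $g$ thus shows that $g=f_b$, where $b$ is supported on the noisy cluster and $\|b\|_1\le(m\sigma_+)^{C\ell^2}$. In particular, $\Lambda\|b\|_q^q$ is smaller than every fixed power of $1/m$.

On the cube, $u=x^{(1)}(1+O(m^{-14}))$. On the cluster, $g(x_i)=j_i-\bar j+O(m^{-10})$. All other sample points have $0.2\le|x^{(1)}|\le0.7$, and there $|g|\le m^{21}(0.97)^{K_0}\le m^{-10}$.

Replacing $\hat a$ by $\hat a\pm b/m$ increases the penalty by at most $m^{-2}$. For $q\le1$ this follows from subadditivity. For $q>1$ it follows from Minkowski's inequality and $\Lambda\|\hat a\|_q^q\le m$. Minimality of $\hat a$ therefore gives

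$$
2\Big|\sum_i(y_i-\hat f(x_i))g(x_i)\Big|\le\frac{\|g\|_{\mathbf x}^2+1}m=o(1).
$$

By (2) and statement 4 of Lemma 8, the sum $\sum_i\hat f(x_i)(j_i-\bar j)$ over the cluster has modulus at least $1/2$. Its weights sum to zero, and their absolute values sum to $O(\ell^6)$. So $\hat f$ varies by $\gtrsim\ell^{-6}$ over the cluster, and $|\partial_1\hat f|\ge m^{19}$ at some point between its atoms.

On the line of the probe, $\hat f(te_1)=e^{-t^2/\sigma^2}F(t)$, where $F$ is a real exponential sum with at most $m$ terms. Let $R$ be the root mean square of $\hat f$ on the probe. There $|F|\le e|\hat f|$, so Lemma 9 gives $|F'|\lesssim m^6R$ on the middle half of the probe. This implies $|F|\lesssim m^3R$, and then $|\partial_1\hat f|\lesssim m^6R$, on the same segment.

Hence $R\gtrsim m^{13}$. The probe has mass $m^{-2}$ and $f_\rho$ vanishes on it, which proves the claim. ∎

### E. Learning rate analysis

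*Proof of Theorem 2.* Propositions 5–7 cover every pair $(\sigma,\lambda)$ and every solution of (1). Since $E/m=m^{-\beta_q^*}$ and $\omega^{-2r}=m^{-\beta_q^*-2r\eta}$, they give

$$
\|\hat f-f_\rho\|_\rho^2\gtrsim m^{-\beta_q^*-(6+2r)\eta}
$$

on the event of Lemma 8. That event does not depend on $\sigma$ or $\lambda$. Taking $\eta<\varepsilon/(6+2r)$ sufficiently small completes the proof. ∎
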